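\documentclass[a4paper,10pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Dual Representation of\\ Regular Conditionally Evenly Quasi-Convex Maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frittelli and Maggis obtained a dual representation of Penot--Volle type for regular, conditionally evenly quasi-convex maps on a dual pair that is closed under countable concatenation. We prove their theorem, under the same hypotheses, in a few lines from the definitions. The proof needs no conditional separation theorem and no distinction of cases. Its only outside ingredient is that an essential infimum is the infimum of a countable subfamily.
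\end{abstract}

\section{Introduction}

Intersections of open half spaces were named \emph{evenly convex} sets by Fenchel \cite{Fe52}, and a function is \emph{evenly quasi-convex} when its lower level sets are of this kind. The duality theory of such functions goes back to Mart\'{\i}nez-Legaz \cite{ML88}, Passy and Prisman \cite{PP84} and Penot and Volle \cite{PV90}. Cerreia-Vioglio, Maccheroni, Marinacci and Montrucchio \cite{CMMM} developed it further with a view to Decision Theory.

\bigskip

In the conditional theory, maps take values in a space $L^{0}$ of random variables. Their domain may be a vector space, as in \cite{FM11}, or an $L^{0}$-module, as in Filipovi\'{c}, Kupper and Vogelpoth \cite{FKV09} and Guo \cite{Guo}. Frittelli and Maggis \cite{FM} defined conditional even convexity for an abstract dual pair $(E,E')$ closed under countable concatenation. Their representation theorem \cite[Theorem 17]{FM} states that a regular, conditionally evenly quasi-convex map $\pi$ on $E$ satisfies
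\begin{equation}
\pi(x)=\sup_{x'\in E'}\ \inf_{\xi\in E}\{\pi(\xi)\mid \pair{\xi}{x'}\geq\pair{x}{x'}\}. \label{intro}
\end{equation}
The complete duality for conditional risk measures in \cite{FM14} rests on this formula. Throughout, our numbering and comments refer to the arXiv version of \cite{FM}.

The argument in \cite{FM} separates $x$ from a level set lying just \emph{below} $\pi(x)$. It first isolates the largest event on which $\pi$ is constant, defines a random level on four separate events, and distinguishes empty from nonempty level sets. It then needs a single functional that separates on a whole prescribed event \cite[Theorem 11]{FM}, as well as the locality of the dual function \cite[Lemma 34]{FM}.

\bigskip

In this note we prove (\ref{intro}) without any of these steps. We start from the right hand side $S$ and take a level \emph{above} it. On the event $\{S<t\}$, the definition of $S$ supplies for each $x'$ a point $\xi$ with $\pi(\xi)<t$ and $\pair{\xi}{x'}\geq\pair{x}{x'}$. On that event, therefore, no half space containing the level set can exclude $x$, and so $\pi(x)\leq t$. For a trivial sigma algebra this is just the contrapositive of the classical argument. In the conditional setting the change of direction saves work: separation requires many functionals to be glued into one, whereas membership can be tested on one functional at a time.

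The only auxiliary step is Lemma \ref{select}, which we prove in three lines. It is a standard concatenation argument. Versions of it appear in \cite[Lemmas 34(iii) and 36]{FM}, and it is an elementary instance of the maximum principle of Boolean-valued analysis.

Two other approaches are related. Bielecki, Cialenco, Drapeau and Karliczek \cite[Theorem 2.12]{BCDK} also test membership in level sets by functionals, using support functions and conditional inverses of increasing maps. They obtain uniqueness of the dual function too, but assume monotonicity and semicontinuity on a locally $L^{0}$-convex module. Avil\'{e}s and Zapata \cite{AZ} derive conditional theorems from static ones by transfer, which requires a Boolean-valued model and a translation of each notion involved. We use neither method.

\bigskip

Section \ref{set} describes the setting, Section \ref{map} states the representation (Theorem \ref{rep}), and Section \ref{proofs} contains the proofs. As a complement we give short proofs of the two theorems on sets in \cite{FM}: the characterization by separation, where a functional may define several of the half spaces, and the Bipolar Theorem, where $E'$ must admit positive random multiples. Both provisos are used tacitly in the original proofs (Remark \ref{provisos}). Theorem \ref{rep} depends on neither of these two results.

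\section{On Conditional Even Convexity}\label{set}

Let $(\Omega,\cG,\mathbb{P})$ be a probability space. An \emph{event} is an element of $\cG$, and events and random variables are compared up to null sets. The symbols $L^{0}$, $L^{0}_{++}$ and $\bar{L}^{0}$ stand for the $\cG$-measurable random variables with values in $\mathbb{R}$, $(0,\infty)$ and $\mathbb{R}\cup\{+\infty\}$ respectively. We set $0\cdot(\pm\infty)=0$.

Suprema and infima are essential ones. We use their existence theorem in the following form \cite[Section A.5]{FS}: \emph{a nonempty family of $[-\infty,+\infty]$-valued random variables has an essential infimum, which is the pointwise infimum of a countable subfamily, and likewise for suprema.} Applied to indicators, it shows that every class of events has an essential union, and that a nonempty class closed under countable unions has a largest member.

As in \cite{FM}, we work with sets whose elements can be restricted to events and pasted together, for instance spaces of random variables. We write ``$x=y$ on $A$'' for $x\ind_{A}=y\ind_{A}$. Given a countable partition of $\Omega$ into events $A_{n}$, the \emph{concatenation} $\sum_{n}x_{n}\ind_{A_{n}}$ is the unique element that equals $x_{n}$ on $A_{n}$ for every $n$.

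\begin{definition}
A set satisfies \textbf{(CSet)} if it contains all countable concatenations of its elements. A map $f$ from such a set to the $[-\infty,+\infty]$-valued random variables is regular, or \textbf{(REG)}, if
\[
f(x\ind_{A}+y\ind_{A^{c}})=f(x)\ind_{A}+f(y)\ind_{A^{c}}\quad\text{for all }x,y\text{ and all }A\in\cG.
\]
\end{definition}

Since $x=y$ on $A$ means that $x=y\ind_{A}+x\ind_{A^{c}}$, regularity is equivalent to
\begin{equation}
x=y\text{ on }A\quad\Longrightarrow\quad f(x)=f(y)\text{ on }A. \label{local}
\end{equation}
We use it in this form without further mention.

\begin{definition}[Dual pair]\label{dual}
A dual pair is given by two sets $E$ and $E'$, each satisfying (CSet) and containing an element $0$, and a map $\pair{\cdot}{\cdot}:E\times E'\rightarrow L^{0}$ that is regular in each argument and vanishes when either argument is $0$.
\end{definition}

This is \cite[Definition 1]{FM} together with the standing assumption (CSet) of that paper. No linearity or topology is involved. A dual pair is fixed from now on.

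\begin{notation}
For $x'\in E'$, $Z\in L^{0}$ and $D\in\cG$ we define the half space
\[
H(x',Z,D):=\{\xi\in E\mid\pair{\xi}{x'}<Z\text{ on }D\}.
\]
For $\cC\subseteq E$, let $A_{\cC}$ be the essential union of the events $A$ with $\cC\ind_{A}=E\ind_{A}$, and let $D_{\cC}:=\Omega\setminus A_{\cC}$; in particular $D_{\varnothing}=\Omega$. The set of countable concatenations of elements of $\cC$ is denoted by $\cC^{cc}$.
\end{notation}

By regularity of the pairing, half spaces and their intersections satisfy (CSet).

\begin{definition}[\cite{FM}]
Let $\cC\subseteq E$.
\begin{enumerate}
\item $\cC$ is conditionally evenly convex if, for some possibly empty family $(x'_{i},Z_{i})_{i\in J}$ in $E'\times L^{0}$,
\begin{equation}
\cC=\bigcap_{i\in J}H(x'_{i},Z_{i},D_{\cC}). \label{ec}
\end{equation}
\item A point $x\in E$ is outside $\cC$ if there is no non-null event $A\subseteq D_{\cC}$ on which $x$ equals an element of $\cC$.
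\item The polar and the bipolar of $\cC$ are
\[
\cC^{\circ}:=\{x'\in E'\mid\cC\subseteq H(x',1,D_{\cC})\},\qquad
\cC^{\circ\circ}:=\bigcap_{x'\in\cC^{\circ}}H(x',1,D_{\cC}).
\]
\end{enumerate}
\end{definition}

Only item 1 is needed for the dual representation. The next two statements correspond to Theorems 11 and 12 of \cite{FM}.

\begin{theorem}\label{char}
For $\cC\subseteq E$, conditions 1 and 2 are equivalent.
\begin{enumerate}
\item $\cC$ is conditionally evenly convex.
\item $\cC$ satisfies (CSet), and each $x$ outside $\cC$ admits an $x'\in E'$ with $\pair{\xi}{x'}<\pair{x}{x'}$ on $D_{\cC}$ for all $\xi\in\cC$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Bipolar Theorem]\label{bipolar}
Assume
\begin{description}
\item[(HOM)] for all $x'\in E'$ and $\lambda\in L^{0}_{++}$ there is an element $\lambda x'\in E'$ with $\pair{\cdot}{\lambda x'}=\lambda\pair{\cdot}{x'}$.
\end{description}
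If $0\in\cC\subseteq E$, then:
\begin{enumerate}
\item $\cC^{\circ}=\{x'\in E'\mid\cC^{cc}\subseteq H(x',1,D_{\cC})\}$;
\item $\cC^{\circ\circ}$ contains $\cC$ and is conditionally evenly convex;
\item $\cC=\cC^{\circ\circ}$ exactly when $\cC$ is conditionally evenly convex.
\end{enumerate}
\end{theorem}

\begin{remark}\label{provisos}
These statements differ from the wording of \cite{FM} in two respects. In the examples below $\cG$ is trivial, $E=\mathbb{R}$ and the pairing is the product.

(a) In (\ref{ec}) one functional may occur with several thresholds. The definition in \cite{FM} indexes thresholds by functionals, but the family built in the proof of \cite[Theorem 11]{FM} may have repetitions. They cannot always be avoided, as $E'=\{0,1\}$ and $\cC=(-\infty,0]$ show. Under (HOM) the two readings agree: given $\eta\in\cC$, rescale each pair so that $Z_{i}=1+\pair{\eta}{x'_{i}}$ on $D_{\cC}$. Allowing repetitions can only weaken the hypothesis of Theorem \ref{rep}.

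(b) The statement of \cite[Theorem 12]{FM} assumes $L^{0}$-linearity in the first argument, while its proof rescales the second. We need only the rescaling, which is available when $E'$ is the dual of a topological $L^{0}$-module. Linearity in the first argument is not enough: for $E'=\mathbb{Z}$ the half space $\cC=(-\infty,2)$ has $\cC^{\circ}=\{0\}$ and $\cC^{\circ\circ}=\mathbb{R}$.
\end{remark}

\section{On the Representation of Evenly Quasi-Convex maps}\label{map}

For $\pi:E\rightarrow\bar{L}^{0}$ put
\[
T_{\pi}:=\Big\{\inf_{\xi\in E}\pi(\xi)<+\infty\Big\}.
\]
Its complement is the largest event on which every $\pi(\xi)$ is infinite, so this is the event $T_{\pi}$ of \cite{FM}.

\begin{definition}[\cite{FM}]
The map $\pi$ is conditionally evenly quasi-convex, or \textbf{(EQC)}, if for each $Y\in L^{0}$ the level set
\[
U_{Y}:=\{\xi\in E\mid\pi(\xi)\ind_{T_{\pi}}\leq Y\}
\]
is conditionally evenly convex.
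\end{definition}

The main result is the following.

\begin{theorem}[Frittelli and Maggis]\label{rep}
Let $(E,E',\pair{\cdot}{\cdot})$ be a dual pair as in Definition \ref{dual}, let $\pi:E\rightarrow\bar{L}^{0}$ satisfy (REG) and (EQC), and put
\[
\cR(Y,x'):=\inf_{\xi\in E}\{\pi(\xi)\mid\pair{\xi}{x'}\geq Y\},\qquad Y\in L^{0},\ x'\in E'.
\]
Then, for every $x\in E$,
\begin{equation}
\pi(x)=\sup_{x'\in E'}\cR(\pair{x}{x'},x'). \label{formula}
\end{equation}
\end{theorem}

The argument in \cite{FM} also yields nearly optimal functionals \cite[Corollary 28]{FM}. Our proof constructs no functional, but this by-product can be recovered from (\ref{formula}).

\begin{corollary}\label{near}
Under the hypotheses of Theorem \ref{rep}, for all $x\in E$ and $\varepsilon\in L^{0}_{++}$ there is $x'\in E'$ such that $\cR(\pair{x}{x'},x')>\pi(x)-\varepsilon$ on $\{\pi(x)<+\infty\}$.
\end{corollary}

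\section{Proofs}\label{proofs}

\subsection{The dual representation}

\begin{lemma}\label{select}
Let $K$ be a nonempty subset of $E$ or of $E'$ satisfying (CSet), let $f$ be regular on $K$, and let $t$ be a $[-\infty,+\infty]$-valued random variable. Then some $\xi\in K$ satisfies $f(\xi)<t$ on $\{\inf_{K}f<t\}$.
\end{lemma}

\begin{proof}
Choose $\xi_{1},\xi_{2},\ldots\in K$ with $\inf_{n}f(\xi_{n})=\inf_{K}f$. Let $A_{n}$ be the event that $n$ is the first index with $f(\xi_{n})<t$. These events partition $\{\inf_{K}f<t\}$. Take $\xi$ equal to $\xi_{n}$ on each $A_{n}$ and to $\xi_{1}$ elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rep}]
Fix $x$ and let $S$ be the right hand side of (\ref{formula}). Since $\xi=x$ is admissible in each infimum, $\inf_{E}\pi\leq S\leq\pi(x)$.

Lemma \ref{select}, with $K=E$ and threshold $+\infty$, gives $\zeta\in E$ with $\pi(\zeta)<+\infty$ on $T_{\pi}$. Fix $t\in\mathbb{Q}$ and set
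\[
A:=\{S<t\}\subseteq T_{\pi},\qquad z:=x\ind_{A}+\zeta\ind_{A^{c}},\qquad Y:=t\ind_{A}+\pi(\zeta)\ind_{T_{\pi}\setminus A}\in L^{0}.
\]
Let $H(x',Z,D)$ be any half space containing $U_{Y}$. The set $K:=\{\xi\in E\mid\pair{\xi}{x'}\geq\pair{x}{x'}\}$ contains $x$ and satisfies (CSet), and $\inf_{K}\pi\leq S<t$ on $A$. By Lemma \ref{select}, some $\xi\in K$ has $\pi(\xi)<t$ on $A$. Then
\[
u:=\xi\ind_{A}+\zeta\ind_{A^{c}}\in U_{Y},\qquad\text{and so}\qquad\pair{z}{x'}\leq\pair{u}{x'}<Z\ \text{ on }D.
\]
Thus $z$ lies in every half space containing $U_{Y}$, and (EQC) gives $z\in U_{Y}$. In particular $\pi(x)=\pi(z)\leq t$ on $A$. Hence the event $\{S<t<\pi(x)\}$ is null for every rational $t$, which means $\pi(x)\leq S$.
\end{proof}

\begin{remark}
A small example shows why levels above $S$ are easier to handle than levels below $\pi(x)$. Let $\Omega$ consist of two atoms, let $E=E'=L^{0}=\mathbb{R}^{2}$ be paired by the pointwise product, and take $\pi(\xi)=|\xi|$ and $x=(0,1)$. The set $U_{\pi(x)-\varepsilon}$ is empty for every $\varepsilon\in L^{0}_{++}$, although $x$ minimizes $\pi$ only on the first atom. So $\Omega$ has to be split before such a level set says anything about the second atom. In the proof above, the points $u\in U_{Y}$ come from the definition of $S$ and the question of emptiness does not arise.
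\end{remark}

\begin{proof}[Proof of Corollary \ref{near}]
Put $r(x'):=\cR(\pair{x}{x'},x')$ and suppose that $x'=y'$ on $A$. If $\xi$ is admissible in the infimum $r(x')$, then $\xi\ind_{A}+x\ind_{A^{c}}$ is admissible in $r(y')$. Hence $r(y')\leq r(x')$ on $A$, and equality holds there by symmetry. So $r$ is regular. By (\ref{formula}), $\inf_{E'}(-r)=-\pi(x)$, and it remains to apply Lemma \ref{select} with $K=E'$, $f=-r$ and $t=\varepsilon-\pi(x)$.
\end{proof}

\subsection{The two theorems on sets}

The event $I(x)$ below is the complement of the event $H_{\cC,x}$ that \cite{FM} takes from Guo \cite[Theorem 3.13]{Guo}. Once its indicator is seen to be regular, the existence of a point outside $\cC$ becomes another case of Lemma \ref{select}.

\begin{lemma}\label{inside}
Let $\cC\subseteq E$ be nonempty and satisfy (CSet).
\begin{enumerate}
\item For each $x\in E$ there is a largest event $I(x)$ on which $x$ equals an element of $\cC$, and the map $x\mapsto\ind_{I(x)}$ is regular.
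\item There is $y\in E$ such that $A_{\cC}=I(y)\subseteq I(x)$ for all $x\in E$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The class of events on which $x$ equals an element of $\cC$ contains $\varnothing$. It is closed under countable unions: make the events disjoint and concatenate the corresponding elements of $\cC$. So it has a largest member $I(x)$. If $x=w$ on $A$, then $I(x)\cap A\subseteq I(w)$ and $I(w)\cap A\subseteq I(x)$, which is (\ref{local}).

2. Lemma \ref{select}, with $K=E$, $f(x)=\ind_{I(x)}$ and $t=1$, gives $y$ such that $I(y)\subseteq I(x)$ for all $x$. Thus $\cC\ind_{I(y)}=E\ind_{I(y)}$. Conversely, if $\cC\ind_{A}=E\ind_{A}$, then $y$ equals an element of $\cC$ on $A$, so $A\subseteq I(y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{char}]
The set $\varnothing=H(0,0,\Omega)$ satisfies both conditions, so we may fix $\eta\in\cC$.

(1)$\Rightarrow$(2). Write $\cC$ as in (\ref{ec}); it satisfies (CSet). Let $x$ be outside $\cC$. Consider the events $F$ for which some $x'\in E'$ satisfies $\pair{\xi}{x'}<\pair{x}{x'}$ on $F$ for all $\xi\in\cC$. This class contains $\varnothing$ and, by concatenation in $E'$, is closed under countable unions. Its largest member $F$ contains each event $D_{\cC}\cap\{\pair{x}{x'_{i}}\geq Z_{i}\}$. Therefore $\eta\ind_{F}+x\ind_{F^{c}}$ satisfies all the inequalities in (\ref{ec}) and belongs to $\cC$. As $x$ is outside $\cC$, the event $D_{\cC}\setminus F$ is null.

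(2)$\Rightarrow$(1). Here we use the pasting idea of \cite{FM}. Let $x\notin\cC$ and take $y$ from Lemma \ref{inside}. The event $N:=\Omega\setminus I(x)$ is non-null and contained in $D_{\cC}$. The point $w:=x\ind_{N}+y\ind_{N^{c}}$ has $I(w)=I(y)\cap I(x)=A_{\cC}$, so it is outside $\cC$. By (2), there is $x'$ with $\cC\subseteq H(x',\pair{w}{x'},D_{\cC})$. This half space excludes $x$, because $x=w$ on $N$. Intersecting over all $x\notin\cC$ gives (\ref{ec}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{bipolar}]
Item 1 holds because half spaces satisfy (CSet).

For item 2, the set $\cB:=\cC^{\circ\circ}$ contains $\cC$ by definition and satisfies (CSet). It contains $0\ind_{D_{\cC}}+x\ind_{A_{\cC}}$ for every $x\in E$, so $D_{\cB}\subseteq D_{\cC}$. By Lemma \ref{inside}, every $x\in E$ equals an element of $\cB$ on $A_{\cB}$, and hence satisfies the inequalities defining $\cB$ on $D_{\cC}\setminus D_{\cB}$. Thus $\cB=\bigcap_{x'\in\cC^{\circ}}H(x',1,D_{\cB})$, as required.

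In item 3, one implication follows from item 2. For the other, write $\cC$ as in (\ref{ec}). Since $0\in\cC$, we have $Z_{i}>0$ on $D_{\cC}$. Let $\lambda_{i}$ equal $1/Z_{i}$ on $D_{\cC}$ and $1$ elsewhere. Then $H(\lambda_{i}x'_{i},1,D_{\cC})=H(x'_{i},Z_{i},D_{\cC})\supseteq\cC$, so $\lambda_{i}x'_{i}\in\cC^{\circ}$ and
\[
\cC^{\circ\circ}\subseteq\bigcap_{i\in J}H(\lambda_{i}x'_{i},1,D_{\cC})=\cC.
\]
The reverse inclusion is part of item 2.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AZ} A. Avil\'{e}s and J. M. Zapata, Boolean-valued models as a foundation for locally $L^{0}$-convex analysis and conditional set theory, arXiv:1709.07185.

\bibitem{BCDK} T. R. Bielecki, I. Cialenco, S. Drapeau and M. Karliczek, Dynamic assessment indices, \emph{Stochastics} 88 (2016), 1--44; arXiv:1306.5198.

\bibitem{CMMM} S. Cerreia-Vioglio, F. Maccheroni, M. Marinacci and L. Montrucchio, Complete monotone quasiconcave duality, \emph{Math. Oper. Res.} 36 (2011), 321--339.

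\bibitem{Fe52} W. Fenchel, A remark on convex sets and polarity, \emph{Comm. S\'{e}m. Math. Univ. Lund}, Tome Suppl\'{e}mentaire (1952), 82--89.

\bibitem{FKV09} D. Filipovi\'{c}, M. Kupper and N. Vogelpoth, Separation and duality in locally $L^{0}$-convex modules, \emph{J. Funct. Anal.} 256 (2009), 3996--4029.

\bibitem{FS} H. F\"{o}llmer and A. Schied, \emph{Stochastic Finance: An Introduction in Discrete Time}, 2nd ed., de Gruyter, Berlin, 2004.

\bibitem{FM11} M. Frittelli and M. Maggis, Dual representation of quasi-convex conditional maps, \emph{SIAM J. Financial Math.} 2 (2011), 357--382; arXiv:1001.3644.

\bibitem{FM} M. Frittelli and M. Maggis, Conditionally evenly convex sets and evenly quasi-convex maps, \emph{J. Math. Anal. Appl.} 413 (2014), 169--184; arXiv:1209.0956.

\bibitem{FM14} M. Frittelli and M. Maggis, Complete duality for quasiconvex dynamic risk measures on modules of the $L^{p}$-type, \emph{Stat. Risk Model.} 31 (2014), 103--128; arXiv:1201.1788.

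\bibitem{Guo} T. Guo, Relations between some basic results derived from two kinds of topologies for a random locally convex module, \emph{J. Funct. Anal.} 258 (2010), 3024--3047.

\bibitem{ML88} J. E. Mart\'{\i}nez-Legaz, Quasiconvex duality theory by generalized conjugation methods, \emph{Optimization} 19 (1988), 603--652.

\bibitem{PP84} U. Passy and E. Z. Prisman, Conjugacy in quasi-convex programming, \emph{Math. Programming} 30 (1984), 121--146.

\bibitem{PV90} J.-P. Penot and M. Volle, On quasi-convex duality, \emph{Math. Oper. Res.} 15 (1990), 597--625.

\end{thebibliography}

\end{document}
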